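# Threefold Way for the Entanglement of Ground States Built from Weakly Noisy Local Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement spectrum of a Haar-random symmetric state splits into Laguerre orthogonal, unitary and symplectic blocks, whose types are fixed by symmetry fractionalization. Such a state contains exponentially many independent random numbers. We prove that the same classification governs the level spacings in a family of ground states of local Hamiltonians with bounded on-site dimension, for which polynomially many random couplings suffice. For each finite group $G=G_0$ or $G_0\rtimes\mathbb Z_2^{\mathcal T}$ and each cohomology class, we take a tensor-network state on a strip of width $n+1$ that purifies a symmetric random brickwork circuit with reset noise. The noise rate is $n^{-a}$ with $a$ fixed and sufficiently large, and the cut lies at least $8n^a$ columns from the input end. As $n\to\infty$, the empirical distribution of consecutive entanglement gaps in each symmetry sector converges in probability to that of the Gaussian orthogonal, unitary or symplectic ensemble (GOE, GUE, GSE). In this family, time reversal alone gives GOE in the trivial class and GSE in the Haldane class. The same result holds for the steady state of the noisy circuit.

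---

*Introduction.—* Dyson's threefold way [1] owes its reach to universality. Its three level-spacing laws are observed in systems that have local interactions and few parameters [2]. The entanglement spectrum [3] is a natural place to look for the same phenomenon. In one dimension its degeneracies record how a symmetry is fractionalized at the cut, and thereby distinguish symmetry-protected topological (SPT) phases [4,5].

Yagi, Mochizuki and Gong [6] established the algebraic part of such a picture. For a random state with a possibly fractionalized finite symmetry, the reduced density matrix is a direct sum of Laguerre orthogonal, unitary and symplectic blocks. Their states are Haar random within the symmetric subspace, as are those in later work on other symmetries [7]. The random matrices are therefore present from the start. This leaves open whether the classification survives in ground states of local Hamiltonians, which is where symmetry fractionalization comes from.

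Wigner–Dyson statistics have been found numerically in entanglement spectra generated by local dynamics [8,9] and in steady states of open systems [10,11]. A proof must control exponentially many levels using polynomially many random parameters. The standard universality theorems use independent noise in all matrix entries [12,13]. Rigorous results for local models concern other quantities, such as moments of polynomial order [14,15], output probabilities [16], or a ramp in the spectral form factor [17]. We know of no earlier proof of level-spacing universality for ground-state entanglement in this regime.

In this Letter we give such a proof for a family of random local Hamiltonians with one polynomially small parameter. The family covers every symmetry and cohomology class treated in Ref. [6]. The mechanism is the decay of correlations. Couplings far from the cut perturb the reduced density matrix by exponentially small amounts, so a strip of polynomial length supplies fresh randomness on every scale down to the level spacing.

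*Entanglement spectrum and random matrices.—* Let $\beta=1,2,4$ correspond to $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, and hence to the GOE, GUE and GSE. Their common global density is $\varrho(\lambda)=\sqrt{(4-\lambda^2)_+}/2\pi$. Their bulk limit at unit density is the $\mathrm{Sine}_\beta$ process [18], which also describes the bulk of the Laguerre ensembles. We write $\mathcal P_\beta^{k}$ for the law of $k$ consecutive gaps seen from a typical point of this process (its Palm law). The mean ratio of the smaller to the larger of two adjacent gaps is about $0.531$, $0.600$ and $0.674$ for $\beta=1,2,4$ [19].

*Symmetry fractionalization.—* Let $G=G_0$ or $G_0\rtimes\mathbb Z_2^{\mathcal T}$, where $G_0$ is finite and unitary and $t$ is time reversal. Let $\omega$ be a 2-cocycle in the gauge of Ref. [6], so that $\omega(t,t)=\pm1$. Let $\mathcal E$ carry the projective regular representation $\mathcal D$ constructed there. Thus $\mathcal E=\mathbb C^{G_0}\otimes\mathbb C^{\varkappa}$, where $\varkappa=2$ if $\omega(t,t)=-1$ and $\varkappa=1$ otherwise.

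We attach $n$ qubits, on which $G_0$ acts trivially and $t$ acts by complex conjugation:
$$\mathcal H=\mathcal E\otimes(\mathbb C^2)^{\otimes n},\qquad D=\dim\mathcal H .$$
The operators commuting with $G$ form a real algebra [1]
$$\mathcal A=\mathcal A_{\mathcal E}\otimes_{\mathbb R}M_{2^n}(\mathbb R)\cong\bigoplus_\alpha M_{N_\alpha}(\mathbb F_\alpha),\qquad N_\alpha\asymp2^n. \tag{1}$$
The sectors $\alpha$ are the projective irreps of $G_0$, with dimensions $d_\alpha$ and characters $\chi_\alpha$. Two irreps exchanged by $t$ form one sector.

Without time reversal, $\mathbb F_\alpha=\mathbb C$. With it, $\mathbb F_\alpha=\mathbb R,\mathbb C,\mathbb H$ according as [6]
$$\frac{\omega(t,t)}{|G_0|}\sum_{g\in G_0}\omega(\tilde g,g)\chi_\alpha(\tilde gg)=1,\ 0,\ -1,\qquad \tilde g=tgt. \tag{2}$$
We set $\beta_\alpha=\dim_{\mathbb R}\mathbb F_\alpha$. An eigenvalue of block $\alpha$ occurs $d_\alpha$ times on $\mathcal H$, or $2d_\alpha$ times if time reversal is present and $\beta_\alpha\ne1$.

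*General setup.—* Regard $\mathcal E$ as site $0$ of a chain and the qubits as sites $1,\dots,n$. Consider a brickwork circuit whose layers act alternately on even and odd bonds. Each gate is drawn independently from the Haar measure on the $G$-symmetric unitaries of its two sites. An unpaired end site receives a one-site gate of the same kind.

Between layers, every site is reset with probability $\gamma$:
$$\mathcal N=\bigotimes_{j=0}^n\big[(1-\gamma)\,\mathrm{id}+\gamma\,\tau_j\mathrm{Tr}_j\big],\qquad \tau_0=\frac{\mathbb 1}{\dim\mathcal E},\quad \tau_{j\ge1}=\mathrm{diag}(\tfrac34,\tfrac14). \tag{3}$$

We turn this circuit into a ground state by the construction of Anshu, Breuckmann and Nguyen [20] (see also Ref. [21]). Replace each gate $u$ by its normalized Choi vector $|u\rangle\!\rangle$. Each wire joins an input leg to an output leg of the preceding layer, and these two legs form one physical site. On that site apply the invertible operator
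$$Q_j=\big[(1-\gamma)|\Omega\rangle\langle\Omega|+\gamma\,\tau_j\otimes\mathbb 1\big]^{1/2},\qquad|\Omega\rangle=\textstyle\sum_i|ii\rangle .$$
This defines a state and a Hamiltonian on a strip,
$$|\Psi\rangle\propto\bigotimes_{\rm wires}Q\ \bigotimes_{\rm gates}|u\rangle\!\rangle,\qquad \hat H=\sum_{\rm gates}Q_u^{-1}\big(\mathbb 1-|u\rangle\!\rangle\langle\!\langle u|\big)Q_u^{-1}, \tag{4}$$
where $Q_u$ is the product of the operators $Q$ on the wires touching $u$.

The terms of $\hat H$ are nonnegative, independent and $G$-symmetric, and each acts on at most four neighboring sites. A vector has zero energy exactly when $\bigotimes Q^{-1}$ maps it to a multiple of $\bigotimes|u\rangle\!\rangle$. Hence $|\Psi\rangle$ is the unique ground state.

All bulk sites carry non-projective representations, which on leg $0$ is $\overline{\mathcal D}\otimes\mathcal D$. Each column is an injective matrix-product tensor with bond space $\mathcal H$. The bond carries the cocycle $\omega$, whose class is the one-dimensional SPT invariant of the strip [4,5].

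Cut the strip so that the input end and $T$ columns of wires lie on the left. The right part is an isometry on $\mathcal H$. The entanglement spectrum is therefore the spectrum of
$$\rho=\mathrm{Ad}_{u_1}\,\mathcal N\,\mathrm{Ad}_{u_2}\,\mathcal N\cdots\mathrm{Ad}_{u_T}\,\mathcal N\,(\mathbb 1/D)\ \in\mathcal A, \tag{5}$$
where $\mathrm{Ad}_u=u\,\cdot\,u^\dagger$ and the layers $u_x$ are numbered away from the cut. All sites are reset together with positive probability, so the limit $T\to\infty$ exists and does not depend on the input. This limit is the steady state of the noisy circuit.

*Universality of the threefold way.—* Our result is the following.

**Theorem 1.** *There is an absolute constant $a_0$ with the following property. Fix $(G,\omega)$, a sector $\alpha$, and $a\ge a_0$. Let $\gamma=n^{-a}$ and $8/\gamma\le T\le\infty$. Let $p_1\le\dots\le p_N$, with $N=N_\alpha$, be the eigenvalues of block $\alpha$ of $\rho$, and put $\lambda_i=\sqrt{6/\gamma}\,(Dp_i-1)$.*

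*As $n\to\infty$, the empirical distribution of the $\lambda_i$ converges in probability to $\varrho$. Moreover, for every $k$ and every bounded continuous $\Phi:\mathbb R^k\to\mathbb R$,*
$$\frac1N\sum_{i=1}^{N-k}\Phi\Big(\big(N\varrho(\lambda_i)(\lambda_{i+j}-\lambda_{i+j-1})\big)_{j=1}^k\Big)\ \longrightarrow\ \int\Phi\,d\mathcal P^k_{\beta_\alpha} \tag{6}$$
*in probability, where $\beta_\alpha$ is given by Eqs. (1) and (2).*

The statement concerns a single sample, with no disorder average. It implies that the ratios of adjacent gaps of the entanglement energies $-\log p_i$ follow the Gaussian-ensemble law. For $T=\lceil8/\gamma\rceil$, the $N\asymp2^n$ levels depend on only $O(n^{a+1})$ gates.

The proof is in the Supplemental Materials and has three steps.

1. Revealing the layers in order of their distance from the cut turns $\rho$ into a matrix martingale with geometrically decreasing increments. Scrambled weak noise contracts all directions almost equally, so the increments are nearly isotropic. This is an operator-norm form of the white-noise approximation [22].
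2. Each increment is a small perturbation on the spectral scale set by the variance still to come. The method of characteristics [23] then shows that the levels are evenly spaced up to $\mathrm{poly}(n)$ spacings.
3. In a window of $\mathrm{poly}(n)$ levels, the last increments add up to an approximately Gaussian matrix. Convexity of the log-gas energy, used earlier in Refs. [12,24], then identifies the gap distribution.

*Examples.—* Table I lists several cases. The third, fourth and fifth rows have the same twofold degeneracy, but only the Haldane class has GSE statistics. Level repulsion thus carries information about fractionalization that the degeneracy does not. The last row shows that a quaternionic irrep produces a GSE sector even when the cocycle is trivial.

**Table I.** Entanglement gap statistics of the state (4) under the assumptions of Theorem 1.

| $G$ | Class | Sectors | Degeneracy |
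|---|---|---|---|
| $\{e\}$ | trivial | GUE | 1 |
| $\mathbb Z_2^{\mathcal T}$ | trivial | GOE | 1 |
| $\mathbb Z_2^{\mathcal T}$ | Haldane | GSE | 2 |
| $\mathbb Z_2\times\mathbb Z_2$ | cluster | GUE | 2 |
| $\{e,p\}\times\mathbb Z_2^{\mathcal T}$ | $\omega(p,p)=-1$ | GUE | 2 |
| $Q_8\times\mathbb Z_2^{\mathcal T}$ | trivial | four GOE; one GSE | 1; 4 |

*Summary and outlook.—* We have shown that symmetry fractionalization fixes the entanglement level statistics of the ground states (4) at weak noise, by the rule found for Haar-random states in Ref. [6].

The theorem has several restrictions. The rate $\gamma$ decreases with the width, and the exponent $a_0$ is large and not optimized. As a result the spectrum is a narrow semicircle, and only its local statistics agree with those of Ref. [6]. The group $G_0$ acts on one leg of the strip. The statistics are averaged over the level index, and we claim no energy gap uniform in $n$. A noise rate independent of $n$, and translation-invariant gates, remain open. In the first case the increments are no longer nearly isotropic, and in the second they carry no fresh randomness.

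---

# Supplemental Materials

We first fix notation and state the known results that we use. We then prove three lemmas about the circuit, and finally Theorem 1.

## I. Definitions

Fix a sector and write $N,\mathbb F,\beta$ for $N_\alpha,\mathbb F_\alpha,\beta_\alpha$. On $M_N(\mathbb F)$ we normalize $\mathrm{Tr}\,\mathbb 1=N$ and set $\mathrm{tr}=\mathrm{Tr}/N$. For $\mathbb F=\mathbb H$, resolvents are taken in the $2N$-dimensional complex representation and each Kramers pair is counted once.

The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. For a positive matrix $w$, put
$$\|B\|_w=\|w^{-1/2}Bw^{-1/2}\|.$$
A *standard Gaussian matrix* $\Xi$ is Hermitian over $\mathbb F$, with density proportional to $e^{-\beta\mathrm{Tr}\,\Xi^2/4}$.

With $C_1$ a large absolute integer, we set
$$\ell_0=n^{10},\quad \ell=(n+1)\ell_0,\quad r=n^{C_1},\quad L=r^3,\quad\Gamma=L^2,\quad K=L^7,\quad\epsilon=\sqrt{\gamma L}.$$
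We assume $\gamma\le K^{-12}$, that is, $a_0=252\,C_1$.

An event is *overwhelming* if its complement has probability at most $e^{-cn^2}$. We write $A\prec B$ if $|A|\le n^CB$ on an overwhelming event. Exponents in $n^C$ are absolute, and in particular independent of $a$ and $C_1$. Other constants may depend on $G$ and on a bulk cutoff $\kappa$.

We can intersect $e^{O(n\log n)}$ overwhelming events. All our functions of a spectral parameter are $e^{O(n)}$-Lipschitz, so bounds proved on a fine net hold uniformly in that parameter.

We use the following facts.

**(F1) Concentration** [25]. Consider Haar measure on a product of groups $SO(N_\alpha)$, $U(N_\alpha)$, $Sp(N_\alpha)$ with $N_\alpha\asymp N$. For $p\ge2$ and Lipschitz $f$,
$$\|f-\mathbb Ef\|_{L^p}\le C\sqrt{p/N}\,\big\||\nabla f|\big\|_{L^p}.$$

**(F2) Azuma's inequality with memory.** Let $\xi_x$ be polynomially many matrices adapted to a filtration $\mathcal F_x$. Suppose that their dimension and $\mathbb E\|\xi_x\|^2$ are at most $e^{Cn}$, and that $\|\xi_x\|\prec c_x$ for deterministic $c_x\ge e^{-Cn}$. Then
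$$\Big\|\sum_x\big(\xi_x-\mathbb E[\xi_x|\mathcal F_{x-\ell}]\big)\Big\|\prec\Big(\sum_xc_x^2\Big)^{1/2}.$$
To see this, truncate $\xi_x$ at $n^Cc_x$, split the sum by residues modulo $\ell$, and apply the matrix Azuma inequality [26]. By Markov's inequality, truncation changes the conditional means by at most $e^{-cn^2}$ on an overwhelming event.

**(F3) Gaussian ensembles.** Let $\Xi$ have size $M\to\infty$. For each $\delta>0$, with probability tending to one, all bulk eigenvalues lie within $M^\delta$ mean spacings of their semicircle quantiles [27]. Around any sequence of bulk energies, the eigenvalue process rescaled to unit density converges to $\mathrm{Sine}_\beta$ [18].

**(F4) Transport inequality** [28]. Let $\mu\propto e^{-\mathcal V}$ be a probability measure on $\mathbb R^M$, with $\mathcal V$ convex and $C^1$. For any $\nu$, the infimum over couplings $y\sim\mu$, $y'\sim\nu$ of
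$$\mathbb E\big[\mathcal V(y')-\mathcal V(y)-\nabla\mathcal V(y)\cdot(y'-y)\big]$$
is at most the relative entropy $\mathrm{Ent}(\nu|\mu)$.

**(F5) Pleijel's formula.** Let $m(z)=\int(u-z)^{-1}d\mu(u)$. For any path in the upper half-plane from $z_1=E_1+i\eta$ to $z_2=E_2+i\eta$,
$$\pi\mu([E_1,E_2])=\mathrm{Im}\int m\,dz+O\big(\eta|m(z_1)|+\eta|m(z_2)|\big).$$

## II. Scrambling by local gates

Let $\mathcal U$ be the identity component of the unitary group of $\mathcal A$. It contains all gates when $n\ge3$. Let $\mathcal A_0$ be the space of Hermitian elements of $\mathcal A$ that are traceless in every block.

The first lemma adapts the Casimir argument of Ref. [29] and the comparison with local gates in Ref. [30]. Much stronger bounds are known for a single unitary or orthogonal group [15], but we need the whole product $\mathcal U$.

**Lemma S1.** *Let $U$ be a product of $\ell_0$ consecutive layers, viewed as a real matrix. For $k\le Cn^2$, the mean of $U^{\otimes k}$ is within $e^{-cn^4}$ of its Haar mean over $\mathcal U$ in operator norm.*

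*Proof.* Let $\pi$ be a nontrivial irreducible constituent of this tensor power, and let $\psi$ be a unit vector in it. Let $\Pi_j$ project onto the vectors fixed by the gates on bond $j$, and put $\delta=\max_j\|(1-\Pi_j)\psi\|$. Every two-site gate moves $\psi$ by at most $2\delta$.

The Lie algebra of $\mathcal U$ has an orthogonal basis of at most $C4^n$ elements $h=e\otimes P$. Here $P\in\{\mathbb 1,\sigma_x,\sigma_z,i\sigma_y\}^{\otimes n}$, and $e\in\mathcal A_{\mathcal E}$ is Hermitian or anti-Hermitian with $\|e\|_2=1$.

A nonidentity two-qubit string is a traceless symmetric involution or a complex structure. It is therefore $O(4)$-conjugate to $\sigma_z\otimes\mathbb 1$ or $i\sigma_y\otimes\mathbb 1$. Hence $n-1$ gates conjugate $h$ onto the bond $(0,1)$, and $e^{h/k}$ is a product of fewer than $2n$ gates. Since $\|d\pi(h)\|\le k$, it follows that $\|d\pi(h)\psi\|\le8nk\delta$.

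In Hilbert–Schmidt normalization, every nontrivial irrep of $SO(N)$, $U(N)$ or $Sp(N)$ has Casimir eigenvalue at least $cN$. Thus $\sum_h\|d\pi(h)\psi\|^2\ge c4^n$, which gives $\delta\ge c/(nk)$.

The means of two consecutive layers are orthogonal projectors $\Pi,\Pi'$, and each $\Pi_j$ dominates one of them. Therefore
$$\|\Pi\Pi'\psi\|^2=1-\|(1-\Pi')\psi\|^2-\|(1-\Pi)\Pi'\psi\|^2\le1-\delta^2/2\le1-cn^{-6}.$$
Iterating over $\lfloor\ell_0/2\rfloor$ pairs of layers proves the lemma. ∎

**Lemma S2.** *Let $U$ be as in Lemma S1 and let $Y\in\mathcal A_0$ satisfy $\|Y\|\le n$. Let $\mathcal T$ be a linear Hilbert–Schmidt contraction from $\mathcal A_0$ to the Hermitian matrices in $M_N(\mathbb F)$. Put $W=\sqrt N\,\mathcal T(UYU^\dagger)$.*

*(a) For a fixed matrix $B$, $\ \mathrm{Tr}\,BW\prec\|B\|_2$.*

*(b) For fixed $w>0$ with condition number at most $e^{Cn}$, $\ \|W\|_w\prec(\|w^{-1}\|\,\mathrm{Tr}\,w^{-1})^{1/2}$. The same holds for the compression of $W$ to a fixed subspace.*

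*Suppose in addition that $\mathcal T$ is the restriction to block $\alpha$ and that $\mathrm{tr}\,Y_\alpha^2=1$. Then, in any fixed orthonormal basis:*

*(c) The second moments of the entries of $W$ equal those of $\Xi$ up to $O(1/N)$.*

*(d) For $f,f'\in\mathbb C^N$, $\ \sum_{ij}f_if'_j\,(|W_{ij}|^2-1)\prec\|f\|_2\|f'\|_2$.*

*Proof.* First let $U$ be Haar distributed. Then $W$ has mean zero and is $Cn\sqrt N$-Lipschitz in $U$. By (F1) its linear functionals are subgaussian, which gives (a).

A net argument now gives $\|\Pi W\Pi\|\prec\sqrt{\mathrm{rank}\,\Pi}$ for each fixed projector $\Pi$. Split the spectrum of $w$ into $O(n)$ dyadic shells. The block between shells of heights $w_1,w_2$ and ranks $k_1,k_2$ has weighted norm $\prec\sqrt{(k_1+k_2)/(w_1w_2)}$. Summing over blocks gives (b).

The traceless Hermitian matrices form an irreducible representation of dimension $\beta N^2/2+O(N)$, and $\|W\|_2=N$. For Hermitian $B$ it follows that
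$$\mathbb E(\mathrm{Tr}\,BW)^2=\big(2/\beta+O(1/N)\big)\,\|B-\mathrm{tr}B\|_2^2,$$
which gives (c). By (c), the sum in (d) has mean $O(\|f\|_2\|f'\|_2)$. Its gradient in $U$ is at most $Cn\sqrt N\|f\|_2\|f'\|_2\max|W_{ij}|$, so (F1) and (a) give (d).

These estimates hold in $L^p$ with $p=2n^2$. The $p$-th absolute powers of the quantities in (a) and (d), and $\mathrm{Tr}(\Pi W\Pi)^p$, are polynomials in $U$ of degree $O(n^2)$. After normalizing $B,f,f'$, their coefficients have total size at most $e^{Cn^3}$. Lemma S1 transfers these moments, and those in (c), to the circuit. Markov's inequality completes the proof. ∎

## III. Martingale representation

Conjugate $\rho$ by $\ell$ additional independent layers $u_{1-\ell},\dots,u_0$. This does not change its spectrum. Put $U_x=u_{1-\ell}\cdots u_x$, and let $\mathcal F_x$ be generated by the layers up to $x$.

Let $P_\alpha$ be the central projectors of $\mathcal A$. The adjoint $\mathcal N^*$ maps $P_\alpha$ into the span of $P_\alpha$ and $\mathbb 1$, so $\mathcal N$ preserves $\mathcal A_0$. On $\mathcal A_0$ define
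$$1+\Delta_x=q^{-1}\mathrm{Ad}_{U_x}\,\mathcal N\,\mathrm{Ad}_{U_x}^{-1},\qquad \Theta_x=(1+\Delta_1)\cdots(1+\Delta_x),$$
$$q=\Big(1-\frac{3\gamma}4\Big)^n\Big(1-\gamma+\frac{\gamma}{\varkappa\dim\mathcal E}\Big).$$
For $x\le0$ set $\Delta_x=0$ and $\Theta_x=1$. The map $\Delta_x$ has norm at most $Cn\gamma$ with respect to both $\|\cdot\|_2$ and $\|\cdot\|$. Norms of maps below refer to $\|\cdot\|_2$.

Let $Y$ be the positive multiple of
$$\mathcal N(\mathbb 1)-\mathbb 1=\mathbb 1_{\mathcal E}\otimes(\mathbb 1+\gamma\sigma_z/2)^{\otimes n}-\mathbb 1$$
with $\mathrm{tr}\,Y_\alpha^2=1$. Then $Y\in\mathcal A_0$ and $\|Y\|\le C\sqrt n$. Define
$$V_x=\sqrt N\,[\Theta_{x-1}(U_xYU_x^\dagger)]_\alpha,\qquad W_x=\sqrt N\,[U_xYU_x^\dagger]_\alpha,\qquad s_x=q^{x-1}\sqrt{1-q^2}.$$
Telescoping Eq. (5) gives
$$D\rho_\alpha=\mathbb 1+\varsigma H_T,\qquad H_x=\frac1{\sqrt N}\sum_{1\le y\le x}s_yV_y,\qquad \varsigma^2=\frac{(1+\gamma^2/4)^n-1}{1-q^2}\sim\frac\gamma6. \tag{S1}$$
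It suffices to prove Theorem 1 for the eigenvalues of $H_T$. Put $T_0=\lceil8/\gamma\rceil$.

**Lemma S3.** *The following hold for $1\le x\le T_0$.*

*(i) $\mathbb E[V_x|\mathcal F_{x-1}]=\mathbb E[W_x|\mathcal F_{x-1}]=0$.*

*(ii) $\|\Theta_x-1\|\prec\sqrt\gamma$.*

*(iii) For $\mathcal F_{x-\ell}$-measurable test matrices, weights and bases, $W_x$ satisfies (a)–(d), with (c) conditional on $\mathcal F_{x-\ell}$. The matrix $(V_x-W_x)/\sqrt\gamma$ satisfies (a) and (b).*

*Proof.* (i) Averaging over one gate maps its factor of $\mathcal N(\mathbb 1)$ to the identity. Hence $\mathbb E\,u_xYu_x^\dagger=0$.

(ii) The blocks of $\mathcal A_0$ are inequivalent, absolutely irreducible representations of $\mathcal U$. The Haar average of $\mathrm{Ad}_U\,\mathcal N\,\mathrm{Ad}_U^{-1}$ is therefore a scalar on each block. That scalar is the normalized trace of the compression of $\mathcal N$ to the block, which we now compute.

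Each qubit factor of $\mathcal N$ has trace $4-3\gamma$ on $M_2(\mathbb R)$. Because $\mathcal E$ is the regular representation, block $\alpha$ of $\mathcal A_{\mathcal E}$ has real dimension $\varkappa\,\mathrm{Tr}_{\mathcal E}P_\alpha$. The compression to it of the reset $\tau_0\mathrm{Tr}_0$ has trace $\mathrm{Tr}_{\mathcal E}P_\alpha/\dim\mathcal E$. Without time reversal, both of these numbers double. Thus the normalized trace of $\mathcal N$ on block $\alpha$ of $\mathcal A$ equals $q$, for every $\alpha$.

Restricting to Hermitian matrices adds a term involving $\mathcal N$ composed with Hermitian conjugation. Each qubit contributes $2-\gamma$ to the trace of that map, so this term is $O(N)$, compared with a dimension of order $N^2$. Removing the identity changes the trace by $O(1)$. By Lemma S1,
$$\|\mathbb E[\Delta_x|\mathcal F_{x-\ell}]\|=O(1/N).$$

Let $\mathbf 1_y$ indicate that $\|\Theta_{y'}\|\le2$ for all $y'\le y$. If $\mathbf 1_{x-1}=1$, then
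$$\Theta_x-1=\sum_{y\le x}\Theta_{y-1}\Delta_y=\sum_{y\le x}\mathbf 1_{y-\ell}\Theta_{y-\ell}\Delta_y+O(T_0\ell n^2\gamma^2).$$
By (F2), the right side is $\prec\gamma\sqrt{T_0}\prec\sqrt\gamma$ for all $x$ simultaneously. On that event the indicators never vanish, by induction.

(iii) The claims for $W_x$ follow from Lemma S2, applied to the last $\ell_0$ layers of $U_x$. For the difference, expand
$$\Theta_{x-1}-1=(\Theta_{x-\ell}-1)+\sum_{\emptyset\ne S\subset(x-\ell,x)}\Theta_{x-\ell}\prod_{y\in S}\Delta_y .$$
The first term is covered by (ii) and Lemma S2.

Suppose $|S|\le n$. Divide $(x-\ell,x]$ into $n+1$ stretches of $\ell_0$ layers. One stretch contains no element of $S$. Let $U$ be the product of its layers, and condition on all other layers.

The contribution of $S$ then has the form $\sqrt N\,\mathcal T(UY'U^\dagger)$. The map $\mathcal T$ collects the factors before the stretch, and $Y'\in\mathcal A_0$ collects those after it. They satisfy
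$$\|\mathcal T\|\,\|Y'\|\le\|\Theta_{x-\ell}\|\,(Cn\gamma)^{|S|}\,\|Y\|.$$
Apply Lemma S2 to each $S$ and sum. The total factor is $\sum_{k\ge1}(C\ell n\gamma)^k\prec\gamma$.

The terms with $|S|>n$ have total Hilbert–Schmidt norm at most $e^{Cn}(C\ell n\gamma)^n\le\sqrt\gamma$, so they satisfy (a) and (b) trivially. ∎

For $T_0<T\le\infty$, the operators $D\rho$ at lengths $T$ and $T_0$ differ by $q^{T_0}\Theta_{T_0}(Y')$. Here $Y'\in\mathcal A_0$ is $D$ times a difference of two states. Since $q^{T_0}\le e^{-6n}$, Lemma S3(ii) gives $\|H_T-H_{T_0}\|=o(1/N)$ on an overwhelming event. From now on we take $T=T_0$.

## IV. Detailed proof of Theorem 1

Put $v_x=\sum_{1\le y\le x}s_y^2$, so that $v_x=1-q^{2x}$ for $x\ge0$. Let $x_1$ be the first $x$ with $1-v_x\le L/N$, and set $x_0=x_1-\ell$.

### A. Local semicircle law

**Lemma S4.** *Fix $\kappa>0$. The following hold on an overwhelming event.*

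*(i) Every interval $\mathcal I\subset[-2+\kappa,2-\kappa]$ contains $N\int_{\mathcal I}\varrho+O(r+n^C\epsilon N|\mathcal I|)$ eigenvalues of $H_{x_0}$.*

*(ii) For $|\mathrm{Re}\,z|\le2-\kappa$ and $Cr/N\le\mathrm{Im}\,z\le c$, we have $\|H_{x_1}-H_{x_0}\|_{|H_{x_0}-z|}\le n^C\epsilon$.*

*Proof.* For small $\kappa'>0$, let $\zeta$ range over the region
$$\kappa'\le\arg\zeta\le\pi-\kappa',\qquad \tfrac12\le|\zeta|\le(v_{x_1}+r/N)^{-1/2}.$$
For $x\le x_1$ define
$$z_x=-\zeta^{-1}-v_x\zeta,\quad\eta_x=\mathrm{Im}\,z_x,\quad R_x=(H_x-z_x)^{-1},\quad m_x=\mathrm{tr}R_x,\quad\theta_x=s_x/\sqrt{\eta_x}.$$
Write $\|\cdot\|_{(x)}$ for the norm with weight $|H_x-z_x|$. The number $\zeta$ is the Stieltjes transform at $z_x$ of the semicircle law of variance $v_x$, and $m_x=\zeta$ for $x\le0$. We will show that
$$m_x-\zeta\prec\epsilon+\frac1{N\eta_x}. \tag{S2}$$

From the definitions,
$$\eta_x\ge c(v_{x_1}-v_x+r/N),\qquad s_x^2\le Cn\gamma(1-v_x),\qquad\eta_{x-1}-\eta_x=s_x^2\,\mathrm{Im}\,\zeta .$$
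Hence $\theta_x\prec\epsilon$ and $\sum_x\theta_x^2\le Cn$. Also, $s_x$ and $\eta_x$ change by a factor $1+o(1)$ over $2\ell$ steps.

Call a time $y$ *good* if $|m_y-\zeta|\le n^{-4}$ throughout the region. We work on the overwhelming event where the bounds of Lemma S3(iii) hold for the matrices built from $R_{y-\ell}$ below, for all $y$ and $\zeta$. Suppose that all times before $x$ are good.

*Step 1: Bounds at a good time $y$.* We claim that
$$\mathrm{tr}|R_y|\le Cn,\qquad|\mathrm{tr}R_y^2|\le C(1+n^{-2}/\eta_y). \tag{S3}$$
Move $\zeta$ radially inward. Then $\mathrm{Im}\,z_y$ increases to order one, and $|\Delta z_y|\le C\,\Delta\mathrm{Im}\,z_y$. Since $m_y$ stays bounded, at most $CNu$ eigenvalues lie within distance $u\ge\eta_y$ of $z_y$. A dyadic sum gives the first bound.

The second bound is trivial if $\eta_y\ge c$. Otherwise take an inward step of length $n^{-2}\eta_y$. Along it $|\partial_\zeta^2m_y|\le C/\eta_y^2$, so Taylor's formula and goodness give $|\partial_\zeta m_y-1|\le Cn^{-2}/\eta_y$. Finally, $\partial_\zeta m_y=(\zeta^{-2}-v_y)\,\mathrm{tr}R_y^2$ and $|\zeta^{-2}-v_y|\ge c$.

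*Step 2: Change of weight.* Suppose that $\|H'-H\|_{|H-z|}\le\frac12$, with $\mathrm{Im}\,z=\eta\ge1/N$ and $\|H'-z\|\le e^{Cn}$. A Neumann series gives $\mathrm{Im}(H'-z')^{-1}\le2|H-z|^{-1}$ at every point $z'=\mathrm{Re}\,z+i2^j\eta$ with $j\ge0$. Summing over $j\le Cn$ yields
$$|H'-z|^{-1}\le Cn\,|H-z|^{-1}.$$
Thus the weighted norm grows by at most a factor $Cn$ when $H$ is replaced by $H'$.

By (b) and (S3), $\|H_y-H_{y-1}\|_{(y-\ell)}\le n^{C_2}\theta_y$ for $y\le x$, with an absolute $C_2$. We claim that
$$\|H_y-H_{y-1}\|_{(y')}\le Cn^{C_2+1}\theta_y\qquad(y\le x,\ \ y-\ell\le y'\le y). \tag{S4}$$
We use induction on $y$. The difference $H_{y'}-H_{y-\ell}$ is a sum of at most $\ell$ increments. Each is bounded in $\|\cdot\|_{(y-\ell)}$, either by the induction hypothesis or by the preceding estimate. Their sum has norm $\prec\epsilon$, so it is below $\frac12$ and the change of weight applies. Replacing $z_{y-\ell}$ by $z_{y'}$ costs at most a further factor $2$. This proves (S4), with a constant that does not grow during the induction.

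*Step 3: One increment.* Put $R=R_{x-\ell}$ and $\theta=\theta_x$. By (S4),
$$R_{x-1}=R+|R|^{1/2}B\,|R|^{1/2}\quad\text{with}\quad\|B\|\prec\theta .$$
The matrices $H_x-z_x$ and $H_{x-1}-z_{x-1}$ differ by $s_xV_x/\sqrt N+s_x^2\zeta$. In $\|\cdot\|_{(x-\ell)}$ these two terms are $\prec\theta$ and $\prec\theta^2$.

Every term in the resolvent expansion is the trace of $|R|$ times a product of bounded matrices and weighted perturbations. Since $\mathrm{tr}|R|\le Cn$, we obtain
$$m_x-m_{x-1}=\xi_x-s_x^2\zeta\,\mathrm{tr}R^2+\frac{s_x^2}{N}\mathrm{tr}(R^2V_xRV_x)+O_\prec(\theta^3),$$
where
$$\xi_x=-\frac{s_x}{\sqrt N}\mathrm{tr}(R_{x-1}^2V_x)=-\frac{s_x}{\sqrt N}\mathrm{tr}(R^2V_x)+O_\prec(\theta^2).$$

By (S3), $\|R\|_2^2\prec N/\eta_x$ and $\|R^2\|_2^2\prec N/\eta_x^3$. So (a) gives $\xi_x\prec\theta^2+\theta/(N\eta_x)$.

In the eigenbasis of $H_{x-\ell}$ we have $|(V_x)_{ij}|^2=|(W_x)_{ij}|^2+O_\prec(\sqrt\gamma)$. Applying (d) to the quadratic term gives
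$$m_x-m_{x-1}=\xi_x+s_x^2\,(\mathrm{tr}R^2)(m_{x-\ell}-\zeta)+O_\prec\Big(\theta^2\Big(\epsilon+\frac1{N\eta_x}\Big)\Big). \tag{S5}$$

*Step 4: Summation.* Multiply $\xi_y$ by the indicator that all times before $y$ are good. By Lemma S3(i) the result is a martingale difference. It obeys the bound from Step 3 on the overwhelming event fixed above. By (F2), its partial sums up to any $x$ are $\prec\epsilon+1/(N\eta_x)$.

The errors in (S5) sum to the same bound, and (S3) gives $\sum_ys_y^2|\mathrm{tr}R_{y-\ell}^2|\le C$. Gronwall's inequality now yields (S2) at time $x$. For $C_1$ large, $n^C(\epsilon+1/r)<n^{-4}$, so $x$ is good. By induction, (S2) and (S4) hold up to $x_1$.

For small $\kappa'$, the points $z_{x_0}(\zeta)$ cover the rectangle in (ii). Summing (S4) with $y'=x_0$ proves (ii). For (i), apply (F5) with $\eta=Cr/N$ to both the empirical measure and the semicircle law. Use a rectangular path of height $\max(\eta,c|\mathcal I|)$, and bound the difference by (S2). ∎

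### B. Reduction to a window

Let $I=\{-K,\dots,K\}$. Consider a diagonal matrix $\Lambda=\mathrm{diag}(\Lambda_j)$ indexed by an integer interval containing $I$, with size and norm at most $e^{Cn}$. We call it *regular* if:

- $\Lambda_j$ is nondecreasing on $I$, and $|\Lambda_j-j|\le Cr$ there;
- $\pm\Lambda_j\ge K-Cr$ whenever $\pm j>K$;
- for $|\lambda|\le K$ and $u\ge r$, at most $Cu$ entries lie within distance $u$ of $\lambda$.

Let $J$ be the complement of $I$. Write $\|\cdot\|_\lambda$ for the norm with weight $w=|\Lambda-\lambda-i\Gamma|$. Eigenvalues of perturbations of $\Lambda$ are labeled increasingly by the same index set, and likewise for its block $\Lambda_I$.

Fix an index $i_0$. Suppose that the $i_0$-th eigenvalue $E$ of $H_{x_0}$ lies in $[-2+2\kappa,2-2\kappa]$, and give it the label $0$. In the eigenbasis of $H_{x_0}$, write
$$N\varrho(E)(H_T-E)=\Lambda+X+S, \tag{S6}$$
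where
$$\Lambda=N\varrho(E)(H_{x_0}-E),\qquad X=\sum_{x_1<x\le T}\sigma_xW_x,\qquad\sigma_x=\varrho(E)\sqrt N\,s_x .$$
From here on, $\sigma_x$ denotes these coefficients. They satisfy $\sigma^2:=\sum_x\sigma_x^2\asymp L$ and $\sigma_x\prec\epsilon$.

By Lemma S4(i), $\Lambda$ is regular. The remainder $S$ consists of $H_{x_1}-H_{x_0}$ and the terms $V_x-W_x$ with $x>x_1$, suitably scaled. Lemma S4(ii), Lemma S3 and (F2) give $\|S\|_\lambda\prec\epsilon$ for $|\lambda|\le K/2$.

**Lemma S5.** *Let $\lambda_j$ and $\mu_j$ be the eigenvalues of $\Lambda+X+S$ and of $\Lambda_I+X_{II}$. On an overwhelming event, uniformly in $|j|\le K/3$,*
$$|\lambda_j-j|\le\Gamma,\qquad\mu_{j+1}-\mu_j=(1+o(1))(\lambda_{j+1}-\lambda_j)+o(1).$$
*The same holds for any fixed regular $\Lambda$ with $X=\sigma\Xi$ and $S=0$.*

*Proof.* In the Gaussian case, write $\sigma\Xi$ as a sum of $\lceil1/\gamma\rceil$ independent, identically distributed terms. Standard Gaussian matrices satisfy (a)–(c), so one argument covers both cases.

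Let $|\lambda|\le K/2$ and put $B=0_I\oplus(\Lambda_J-\lambda)^{-1}$. Regularity gives
$$\mathrm{Tr}\,w^{-1}+\mathrm{Tr}|B|\le Cn,\qquad\mathrm{Tr}B^2\le C/K .$$
Hence $b(\lambda):=\sigma^2\,\mathrm{Tr}B$ satisfies $|b|\le CnL\ll\Gamma$ and $0\le b'\le CL/K$. By (b) and (F2),
$$\|X\|_\lambda\prec\sqrt{L/\Gamma},\qquad\|X_{JJ}\|_\lambda\prec\sqrt{L/K}. \tag{S7}$$

In particular $\pm(X+S)\le w/4$. The functions $u\mapsto u\pm|u-\lambda-i\Gamma|/4$ are increasing. The min–max principle with $\lambda=\Lambda_j$ therefore gives $|\lambda_j-\Lambda_j|\le\Gamma/4$, which proves the first claim.

Next we show that the levels outside the window contribute only a scalar shift:
$$(XBX)_{ii'}-b(\lambda)\delta_{ii'}\prec L/\sqrt K\qquad(i,i'\in I). \tag{S8}$$
Denote partial sums of $X$ by $X_{<x}$ and $X_{\le x}$. Then
$$XBX=\sum_x\sigma_x^2W_xBW_x+\sum_x\sigma_x\big(W_xBX_{<x}+X_{<x}BW_x\big).$$

In the first sum, each $(W_xBW_x)_{ii'}$ is $\prec1$. By (c), its mean given $\mathcal F_{x-\ell}$ is $\delta_{ii'}\mathrm{Tr}B+O(n/N)$. By (F2), this sum equals $b\,\delta_{ii'}+O_\prec(L\sqrt\gamma)$.

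The second sum is a martingale. The entries of $X_{\le x-\ell}$ are $\prec\sqrt L$, so each column of $BX_{\le x-\ell}$ has length $\prec\sqrt{L/K}$. By (a), the entries of $W_xBX_{\le x-\ell}$ obey the same bound. The remaining terms of $X_{<x}$, fewer than $\ell$ of them, add $O_\prec(\epsilon)$. By (F2), the second sum is $\prec\sqrt L(\sqrt{L/K}+\epsilon)$. This proves (S8).

Because $\mathrm{Tr}\,w^{-1}\le Cn$, the entrywise bound (S8) also holds in the norm $\|\cdot\|_\lambda$ on $I$.

By (S7), the $J$-block of $\Lambda+X+S-\lambda$ is invertible and has the same inertia as $\Lambda_J-\lambda$. Expanding its inverse around $B$ shows that the Schur complement on $I$ is $M+S'$, where
$$M=\Lambda_I+X_{II}-\lambda-b(\lambda),\qquad\|S'\|_\lambda\le\nu:=n^CL/\sqrt K .$$

To remove $S'$, suppose that $(\Lambda_I-\lambda+P)\psi=0$ for some $P$ with $\|P\|_\lambda\le\frac12$. Subtract $i\Gamma\psi$ from both sides and multiply by $w^{-1/2}$. This gives
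$$\|w^{1/2}\psi\|\le\tfrac12\|w^{1/2}\psi\|+\sqrt\Gamma\,\|\psi\|,$$
and hence $|\langle\psi,S'\psi\rangle|\le4\nu\Gamma\|\psi\|^2$.

Put $\delta=5\nu\Gamma=o(1)$ and consider the two paths $M\mp\delta+u(S'\pm\delta)$, for $0\le u\le1$. By the last bound, an analytic eigenvalue branch can cross zero only upward on the first path, and only downward on the second. The numbers of negative eigenvalues therefore satisfy
$$n_-(M+\delta)\le n_-(M+S')\le n_-(M-\delta).$$

This holds for all $|\lambda|\le K/2$. By additivity of inertia, $|\mu_j-\lambda_j-b(\lambda_j)|\le\delta$. The claim about gaps follows because $b'=o(1)$. ∎

**Lemma S6.** *Conditionally on $\mathcal F_{x_0}$, the matrix $X_{II}$ can be coupled to $\sigma\Xi_I$ so that $\mathbb E\|X_{II}-\sigma\Xi_I\|_2=o(1)$, uniformly in the conditioning. Here $\Xi_I$ is a standard Gaussian matrix indexed by $I$.*

*Proof.* We use Lindeberg's method. Let $f$ be a smooth function. Replace the summands $\sigma_x(W_x)_{II}$ by independent Gaussian ones, starting with the last, and Taylor expand at each replacement. By the moment bounds behind (a), $\|(W_x)_{II}\|_2\le n^CK$ in conditional $L^3$.

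The linear terms vanish by Lemma S3(i). In the quadratic terms, delete the preceding $\ell-1$ summands from the argument of the Hessian. This costs $n^C\sigma_x^2\epsilon K^3\|\nabla^3f\|_\infty$, and (c) then applies. The cubic remainder obeys the same bound. Summing over $x$,
$$|\mathbb Ef(X_{II})-\mathbb Ef(\sigma\Xi_I)|\le n^CL\big(\epsilon K^3\|\nabla^3f\|_\infty+K^4N^{-1}\|\nabla^2f\|_\infty\big).$$

Now take a 1-Lipschitz function and convolve it with a Gaussian of width $1/(nK)$ in each coordinate. The function changes by $O(1/n)$, and its second and third derivatives become $O(n^2K^2)$. Since $\gamma\le K^{-12}$, the right side above is $o(1)$. Kantorovich duality gives the coupling. ∎

### C. Identification of the statistics

It suffices to prove Eq. (6) for Lipschitz $\Phi$ with $0\le\Phi\le1$. For a spectrum $y$ with gaps $g_j=y_{j+1}-y_j$, let $A(y)$ be the average of $\Phi(g_j,\dots,g_{j+k-1})$ over $|j|\le K/4$. For a matrix, $A$ is evaluated on its spectrum. Put $A_\beta=\int\Phi\,d\mathcal P_\beta^k$.

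In Lemma S5 the average gap is $1+o(1)$. The values of $A$ for the two matrices in that lemma therefore differ by $o(1)$.

**Lemma S7.** *Uniformly over regular $\Lambda$ and $\sigma^2\asymp L$, we have $A(\Lambda_I+\sigma\Xi_I)\to A_\beta$ in probability.*

*Proof.* Let $\Xi$ have size $M=2K^2+1$, with indices centered at $0$. Put $v=M/\pi^2$. The law $\mu$ of the ordered eigenvalues of $\sqrt v\,\Xi$ has unit density at the origin. By (F3), with probability tending to one, $|y_j-j|\le r$ for all $|j|\le2K$.

*Step 1: The mean under $\mu$.* Let $\chi\ge0$ be continuous and compactly supported, with integral one. By (F3) and Fatou's lemma, the expectation of
$$\sum_j\chi(y_j-u)\,\Phi(g_j,\dots,g_{j+k-1}),$$
restricted to the rigidity event above, is at least $A_\beta-o(1)$, uniformly in $|u|\le K$. Integrating over $|u|\le K/4-2r$ gives $\mathbb E_\mu A\ge A_\beta-o(1)$. The same argument for $1-\Phi$ shows that $\mathbb E_\mu A\to A_\beta$.

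*Step 2: Small relative entropy does not change $A$.* On the ordered chamber, $\mu\propto e^{-\mathcal V}$ with
$$\mathcal V(y)=\frac{\beta|y|^2}{4v}-\beta\sum_{i<j}\log(y_j-y_i).$$
Every term is convex. We apply (F4) and keep only the nearest-neighbor terms of the cost. For any law $\mu'$, this gives a coupling of $y\sim\mu$ and $y'\sim\mu'$ with
$$\beta\,\mathbb E\sum_j\phi(g_j'/g_j)\le\mathrm{Ent}(\mu'|\mu),\qquad\phi(u)=u-1-\log u. \tag{S9}$$

To justify (F4) for this singular potential, replace $-\log u$ by its tangent line at $h$ for $u<h$. The resulting potentials increase to $\mathcal V$ as $h\downarrow0$. Their measures converge to $\mu$ in total variation, and the relative entropies are at most $\mathrm{Ent}(\mu'|\mu)+o(1)$. A weak limit of the couplings satisfies (S9) by Fatou's lemma.

Suppose that $\mathrm{Ent}(\mu'|\mu)=o(K)$. By (S9), in expectation all but $o(K)$ of the ratios $g'_j/g_j$ are $1+o(1)$. The average of $g_j$ over the window is bounded with probability tending to one. Hence
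$$\mathbb E|A(y')-A(y)|\to0. \tag{S10}$$

In particular, (S10) applies when $\mu'$ is $\mu$ conditioned on an event whose probability is bounded below. Taking the events $\{\pm(A-A_\beta)>\delta\}$ and using Step 1 shows that $A\to A_\beta$ in $\mu$-probability.

*Step 3: Insertion of the window.* Let $y^0$ be the spectrum of an independent copy of $\sqrt{v-\sigma^2}\,\Xi$. By invariance of the Gaussian ensemble, the spectrum of $\mathrm{diag}(y^0)+\sigma\Xi$ has law $\mu$.

By (F3), $\mathrm{diag}(y^0)$ is regular with probability tending to one. On that event, define $y^1$ by replacing $y_j^0$ with $\Lambda_j$ for $j\in I$, so that $\mathrm{diag}(y^1)$ is again regular. Otherwise put $y^1=y^0$.

Let $\mu'$ be the law of the spectrum of $\mathrm{diag}(y^1)+\sigma\Xi$. Relative entropy is jointly convex and decreases under the map to eigenvalues. The formula for shifted Gaussians therefore gives
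$$\mathrm{Ent}(\mu'|\mu)\le\frac{\beta\,\mathbb E|y^1-y^0|^2}{4\sigma^2}\le\frac{CKr^2}{L}=o(K).$$

By Step 2, $A(\mathrm{diag}(y^1)+\sigma\Xi)\to A_\beta$ in probability. By the Gaussian case of Lemma S5, this quantity differs from $A(\Lambda_I+\sigma\Xi_{II})$ by $o(1)$ with probability tending to one. ∎

### D. Completion of the proof

Fix $i_0$ and condition on $\mathcal F_{x_0}$. Suppose that $|E|\le2-2\kappa$ and that $\Lambda$ in Eq. (S6) is regular. In probability, uniformly in $i_0$,
$$A(\Lambda+X+S)=A(\Lambda_I+X_{II})+o(1)=A(\Lambda_I+\sigma\Xi_I)+o(1)=A_\beta+o(1).$$
The first equality is Lemma S5. The second follows from Lemma S6 and Weyl's inequality. The third is Lemma S7. Since $A$ is bounded, the convergence also holds in $L^1$.

By Lemma S5, each bulk eigenvalue of $H_T$ is within $C\Gamma/N$ of the corresponding eigenvalue of $H_{x_0}$. Together with Lemma S4(i), this proves the semicircle law for $H_T$. It also shows that, within each window, the unfolding factor in Eq. (6) equals $N\varrho(E)(1+o(1))$.

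Now average over $i_0$. By Lemma S4(i), the indices with $|E|>2-2\kappa$ form a fraction $O(\kappa)+o(1)$. The average of the sliding windows reproduces the left side of Eq. (6) up to an error of the same order. That left side therefore differs from $A_\beta$ by $O(\kappa)+o(1)$ in $L^1$. Letting $n\to\infty$ and then $\kappa\to0$ proves Theorem 1. ∎
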